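# Estimating Sparse Discrete Distributions Under General Local Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acharya, Kairouz, Liu and Sun determined how many users are needed to learn an $s$-sparse distribution on $k$ symbols to accuracy $\alpha$ under $\varepsilon$-local differential privacy with $\varepsilon=O(1)$. For $\ell$-bit messages they found the answer up to a logarithmic factor. We determine it up to universal constants for every constraint that lets users preprocess their samples, for both simultaneous and sequentially interactive protocols. The answer has two terms, each an optimization over the channel of a single user, and it extends to users with different constraints. We evaluate it for every privacy notion defined by an $f$-divergence, including approximate and Rényi privacy, and for noisy one-bit links. We also show that the largest possible gain from interaction is $\Theta(\min\{s,1/\alpha,\log(k/s)\})$.

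## 1 Introduction

A server that learns a distribution from many devices seldom sees the samples themselves. It sees what remains after each device has randomized its sample, compressed it, and sent it over an imperfect link. If the distribution occupies a small unknown part of a large alphabet, the server must both find the support and estimate the probabilities on it. Acharya, Kairouz, Liu and Sun [1] studied this problem under pure local differential privacy (LDP) and under a limit on message length, with a separate scheme for each. We solve it for all constraints at once, assuming only that a user may apply a function to its sample before reporting it.

### 1.1 Notations and problem set-up

Let $\triangle_{k,s}$ be the set of distributions on $[k]$ with at most $s$ nonzero entries. Throughout,
$$2\le s\le k/100,\qquad 0<\alpha\le 1/16,\qquad K:=k/s,\qquad \mu:=\alpha/s .$$
Logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $e_x$ is the point mass at $x$.

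A channel $W$ assigns to each $x\in[k]$ a distribution $W_x$ on a countable message set. For a distribution $q$ on $[k]$, write $W_q=\sum_xq(x)W_x$.

**Closed constraints.** A family $\mathcal W$ of channels is *closed* if, for every $W\in\mathcal W$ and every $f:[k]\to[k]$, the channel $x\mapsto W_{f(x)}$ belongs to $\mathcal W$. Pure, approximate and Rényi LDP are closed. So are bounds on message length, on worst-case expected length, or on Shannon capacity, the set of all encoders for a fixed noisy link, and all unions and intersections of closed families.

**Protocols.** Users $1,\dots,n$ hold independent samples from an unknown $p\in\triangle_{k,s}$ and share a public random variable $U$ with the server. User $i$ passes its sample through a channel in $\mathcal W$ to produce $Y_i$. In a simultaneous message passing (SMP) protocol, that channel is a function of $U$. In a sequentially interactive protocol, it is a function of $(U,Y_1,\dots,Y_{i-1})$.

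**Sparse distribution estimation.** A protocol is *$\alpha$-accurate* if, for every $p\in\triangle_{k,s}$, the server outputs a distribution $\hat p$ with $d_{\rm TV}(\hat p,p)\le\alpha$ with probability at least $0.9$. The least $n$ for which such a protocol exists is denoted $\mathrm{SC}_{\rm smp}(\mathcal W)$ or $\mathrm{SC}_{\rm int}(\mathcal W)$.

### 1.2 Previous results and our contribution

Theorem 1 of [1] states that $\mathrm{SC}_{\rm smp}\asymp s^2\log K/(\alpha^2\varepsilon^2)$ under $\varepsilon$-LDP with $\varepsilon=O(1)$. For $\ell$-bit messages, Theorem 2 of [1] gives
$$\frac{s^2}{\alpha^2\min\{2^\ell,s\}}+\frac{s^2\log K}{\alpha 2^\ell}\ \lesssim\ \mathrm{SC}_{\rm smp}\ \lesssim\ \frac{s^2\log K}{\alpha^2\min\{2^\ell,s\}} .$$
Chen, Kairouz and Özgür [5] showed that the first term on the left is attained when $\alpha\le1/(s\log K)$, and for $\alpha$ up to about $1/\log k$ with interaction. Xiong et al. [8] extended the upper bound to $1\le\varepsilon\le\log s$ with limited communication. For a general family, the chi-square contraction bounds of [2, 3] give the cost of estimating the probabilities from below, but do not account for finding the support.

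Our answer involves two quantities. The first is essentially the trace norm of [2, 3]:
$$\chi(W):=\frac1s\sum_{x=1}^s\sum_y\frac{(W_x(y)-\overline W(y))^2}{\overline W(y)},\qquad \overline W:=\frac1s\sum_{x=1}^sW_x .$$
For the second, put
$$\phi(t):=\log(1+\min\{t,K\}),\qquad \Psi(d,B):=B\int_0^{|d|/B}\phi(t)\,dt .$$
For distributions $\nu,q$ on $[k]$, let
$$H(W,\nu,q):=\mathbb E_{V\sim\nu}\sum_y\Psi\Big(\mu\big(W_V(y)-W_\nu(y)\big),\ W_q(y)+\alpha W_\nu(y)\Big),$$
where outputs with $W_\nu(y)=0$ are omitted. Finally, with $V_1,\dots,V_m$ drawn independently from $\nu$, let
$$J_m(W,\nu):=\mathbb E\,H\Big(W,\nu,\frac1m\sum_{j=1}^me_{V_j}\Big).$$
Informally, $J_m$ measures how visible one symbol of mass $\mu$ is behind $m$ heavy symbols with random labels. Let $\chi(\mathcal W)$ and $J_m(\mathcal W)$ be the suprema over $W\in\mathcal W$ and over $\nu$.

**Theorem 1 (Bounds for every closed constraint).** *For every closed family $\mathcal W$,*
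$$\mathrm{SC}_{\rm smp}(\mathcal W)\asymp\frac{s^2}{\alpha^2\chi(\mathcal W)}+\frac{\log(k/s)}{J_s(\mathcal W)},\qquad
\mathrm{SC}_{\rm int}(\mathcal W)\asymp\frac{s^2}{\alpha^2\chi(\mathcal W)}+\frac{\log(k/s)}{J_1(\mathcal W)} .$$

The constants do not depend on $\mathcal W$. The only effect of interaction is to replace $s$ heavy symbols by one, since users can merge the symbols that have already been found.

Given near-optimizers for $\chi$ and $J_m$, our server needs $O(nk)$ operations and channel evaluations. The interactive protocol has $O(\log(1/\alpha))$ rounds. Both protocols use public coins, although private coins suffice for the privacy constraints of Section 3.

Theorem 1 is a special case of the following statement.

**Theorem 2 (Users with different constraints).** *Let user $i$ be restricted to a closed family $\mathcal W_i$. Put $m=s$ for SMP protocols and $m=1$ for interactive protocols. There is a universal constant $C$ such that an $\alpha$-accurate protocol exists if*
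$$\sum_{i=1}^n\chi(\mathcal W_i)\ge C\,\frac{s^2}{\alpha^2}\qquad\text{and}\qquad\sum_{i=1}^nJ_m(\mathcal W_i)\ge C\log K. \tag{1}$$
*Conversely, if one exists, then (1) holds with $1/C$ in place of $C$.*

The formulas also determine how much interaction can help.

**Corollary 3 (The gain from interaction).** *Over all closed families with $\chi(\mathcal W)>0$,*
$$\sup_{\mathcal W}\frac{\mathrm{SC}_{\rm smp}(\mathcal W)}{\mathrm{SC}_{\rm int}(\mathcal W)}\asymp\min\Big\{s,\ \frac1\alpha,\ \log\frac ks\Big\}.$$

**Corollary 4 (Explicit bounds).** *The sample complexity has the following orders. In the third row, $m=s$ for SMP protocols and $m=1$ for interactive ones. The other rows hold for both kinds of protocol. The constants in the second row depend on $\lambda$.*

| Constraint | Sample complexity |
|---|---|
| $(\varepsilon,\delta)$-LDP, with $\varepsilon,\delta\le1$ | $\dfrac{s^2}{\alpha^2(\varepsilon^2+\delta s)}+\min\Big\{\dfrac{s^2\log K}{\alpha^2\varepsilon^2},\dfrac{s}{\alpha\delta}\Big\}$ |
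| Rényi LDP of order $\lambda>1$ and budget $\varepsilon\le1$ | $\dfrac{s^\kappa}{\varepsilon}\Big(\dfrac1{\alpha^2}+\dfrac{\log K}{\alpha^\kappa}\Big)$, where $\kappa=\min\{\lambda,2\}$ |
| One bit, flipped with probability $\beta\le1/4$ | $\dfrac{s^2}{\alpha^2}\big(1+\min\{1,\alpha+m\beta\}\log K\big)$ |
| $\varepsilon$-LDP, any $\varepsilon>0$ | $\dfrac{s^2}{\alpha^2\min\{\sigma,s\}}+\dfrac{s\log K}{\alpha\log(1+\alpha\sigma/s)}$, where $\sigma=\dfrac{(e^\varepsilon-1)^2}{e^\varepsilon}$ |
| $\ell$ bits, with $2\le2^\ell\le k$ | $\dfrac{s^2}{\alpha^2\min\{2^\ell,s\}}+\dfrac{s\log K}{\alpha\log(1+2^\ell/s)}$ |

The last two rows recover Theorem 1 of [1] and close the gap in its Theorem 2. The first three show how strongly the factor $\log K$ depends on the constraint. It disappears under approximate privacy once $\delta\ge\alpha\varepsilon^2/s$. Under Rényi privacy it disappears for small $\alpha$ exactly when $\lambda<2$. For one-bit messages, a flip probability of order $1/s$ restores it in full for SMP protocols.

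**Organization.** Section 1.3 reviews related work. Section 2 proves Theorem 2. Sections 3 and 4 evaluate the formulas for privacy and communication constraints, and prove the two corollaries.

### 1.3 Related work

Without sparsity, the optimal rates under pure LDP, limited communication, and both together are known; see [7, 9] and the references there. General channel families were introduced into this problem in [2], and interactive lower bounds were proved in [3]. Our lower bound involving $\chi$ is theirs, and we include a short proof. The idea of following the information about individual coordinates through an interactive protocol also comes from [3].

From [1] we take the two-step plan of finding the support and then estimating on it. We also adapt its prior, which has one heavy symbol and many light ones, and its use of Fano's inequality for approximate recovery [14]. For SMP protocols we add many heavy symbols at random positions. Non-uniform random hashing and the connection with group testing are due to [5]. Pointwise rates for $\ell$-bit messages are studied in [6], and the benefit of interaction for sparse means of product distributions in [4].

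Testing each symbol by its own likelihood score is the "separate decoding" method of group testing [10, 11]. Shrinking a residual in stages is standard in sparse recovery, for example in [12]. Our score conditions on the symbols found so far, and needs no estimate of their probabilities.

Approximate LDP with sufficiently small $\delta$ reduces to pure LDP [15]. Rényi privacy was defined in [16], and local lower bounds for orders at least two appear in [17]. The channel in Section 3 is a subsampled form of optimized unary encoding [13].

## 2 Sparse estimation under general constraints

In this section we prove Theorem 2. We use two lemmas whose proofs are in Appendix A. Let $\Psi_\infty$ and $H_\infty$ be defined like $\Psi$ and $H$, with $\log(1+t)$ in place of $\phi(t)$.

**Lemma 5.** *The function $\Psi$ is jointly convex, positively homogeneous of degree one, even in $d$, and nonincreasing in $B$. For $a\ge1$, any integrable random variable $\xi$, and any constant $c$,*
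$$\tfrac12|d|\,\phi(|d|/B)\le\Psi(d,B)\le|d|\,\phi(|d|/B), \tag{2}$$
$$\Psi(ad,B)\le a^2\Psi(d,B),\qquad\Psi(d,B/a)\le a\Psi(d,B), \tag{3}$$
$$\mathbb E\,\Psi(\xi-\mathbb E\xi,B)\le4\,\mathbb E\,\Psi(\xi-c,B). \tag{4}$$
*The corresponding statements hold for $\Psi_\infty$.*

**Lemma 6.** *For any family $\mathcal W$ and $1\le m\le m'$, the quantities $J_m=J_m(\mathcal W)$ and $\chi=\chi(\mathcal W)$ satisfy:*

- *(a) $\frac{m}{128m'}J_m\le J_{m'}\le J_1$.*
- *(b) $J_m\gtrsim\alpha J_1$ and $J_m\gtrsim\mu^2\chi$.*
- *(c) $\chi\le s$ and $J_m\le2\alpha\log K$.*

### 2.1 Upper bounds under general constraints

In this subsection, take $m=2s$ for SMP protocols and $m=1$ for interactive ones. By Lemma 6(a), this only changes the constant in (1).

If $C$ is large, Lemma 6(c) shows that no user contributes more than $1\%$ of either sum in (1). Chebyshev's inequality, applied to a random split, then gives two disjoint sets of users. The first holds a quarter of the total $J_m$, and the second a quarter of the total $\chi$.

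**The scheme.** Each user $i$ in the first set fixes a pair $(W,\nu)$ with $J_m(W,\nu)\ge J_m(\mathcal W_i)/2$, and receives public independent labels $f(x)\sim\nu$ for $x\in[k]$. Each user in the second set fixes $W$ with $\chi(W)\ge\chi(\mathcal W_i)/2$, and receives public independent labels $f(x)$ uniform on $[s]$. Labels are independent across users. A user holding $X$ sends $Y\sim W_{f(X)}$, which is allowed because $\mathcal W_i$ is closed.

**The estimator.** It has two steps.

1. The first set of users finds $T\subseteq[k]$ with $|T|\le2s$ and $p(T^c)\le\alpha/4$.
2. The second set estimates $p$ on $T$.

**Step 1.** Start from $T=\emptyset$. Run one stage for each $r=1,\frac12,\frac14,\dots$ with $r>\alpha/4$, using a fresh group of users each time. Stop with an arbitrary answer if $|T|$ ever exceeds $2s$.

At the start of a stage, pad $T$ with dummy symbols of probability zero to a set $T^+$ of size $2s$. In the SMP protocol, the server draws independent labels from $\nu$ for the dummies. The interactive protocol differs in one respect: each user gives all of $T^+$ one common label drawn from $\nu$.

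For each user in the group and each $x\in[k]\setminus T$, define
$$b=\frac1{2s}\sum_{x'\in T^+}W_{f(x')},\qquad B=b+rW_\nu,\qquad\tau=\frac r{8s},\qquad t_x=\tau\,\frac{W_{f(x)}-W_\nu}{B}.$$
The user's score for $x$ is $\phi(t_x(Y))$. Given a parameter $\gamma\in(0,1)$, the server adds to $T$ every $x$ whose scores sum to at least $\gamma^{-1}\log K$. The next lemma is proved in Appendix B.

**Lemma 7.** *Suppose that a stage starts with $|T|\le2s$ and $p(T^c)\le r$. Suppose also that the values $J_m(W,\nu)$ of its users sum to at least $2^{14}\alpha\log K/(r\gamma)$. Then the stage adds, in expectation, at most $\gamma s$ symbols outside the support of $p$. With probability at least $1-\gamma$, it ends with $p(T^c)\le r/2$.*

Choose $\gamma_r=\sqrt{\alpha/r}/300$. Since $\sum_r\sqrt{\alpha/r}<7$, the quotas in Lemma 7 add up to $O(\log K)$. By Lemma 6(c), one user contributes less than any quota. We can therefore cut the first set into consecutive groups that meet their quotas and overshoot by at most a factor of two.

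Follow the process through the first stage that ends with $|T|>2s$ or $p(T^c)>r/2$, if there is one. The second kind of failure has probability at most $\sum_r\gamma_r<7/300$. The first kind requires more than $s$ symbols outside the support, so by Markov's inequality it also has probability at most $7/300$. Thus Step 1 succeeds with probability at least $0.95$.

**Step 2.** For a user in the second set, let $\xi_x=W_{f(x)}(Y)/\overline W(Y)-1$. Given $f(x)$, the message has law $p(x)W_{f(x)}+(1-p(x))\overline W$. Since $W_{f(x)}\le s\overline W$,
$$\mathbb E\xi_x=p(x)\chi(W),\qquad\mathbb E\xi_x^2\le(1+sp(x))\chi(W).$$
Let $\Sigma$ be the sum of $\chi(W)$ over these users. For $x\in T$, let $v(x)$ be the sum of their $\xi_x$ divided by $\Sigma$, and put $v=0$ off $T$. These users are independent of $T$, so Cauchy–Schwarz gives
$$\mathbb E\Big[\sum_{x\in T}|v(x)-p(x)|\ \Big|\ T\Big]\le\sqrt{\frac{|T|(|T|+s)}{\Sigma}}\le\sqrt{\frac{6s^2}\Sigma}\le\frac\alpha{40}$$
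when $C$ is large. With Step 1 and Markov's inequality, $\|v-p\|_1\le\alpha$ with probability at least $0.9$.

The server outputs the positive part of $v$, normalized to sum to one (or any distribution if that part is zero). This at most doubles the $\ell_1$ error, so $d_{\rm TV}(\hat p,p)\le\alpha$.

### 2.2 Lower bounds under general constraints

Fix an $\alpha$-accurate protocol. Let $h=\lfloor s/2\rfloor\ge s/3$ and $\eta=8\alpha\le1/2$.

**Estimating the probabilities.** For $z\in\{\pm1\}^h$, perturb the uniform distribution on $[s]$ so that symbols $2j-1$ and $2j$ have masses $(1+\eta z_j)/s$ and $(1-\eta z_j)/s$. Let $P_z$ be the resulting law of $(U,Y^n)$, and let $z^j$ be $z$ with coordinate $j$ flipped.

Decode $z_j$ as the sign of $\hat p(2j-1)-\hat p(2j)$. Each wrong sign contributes at least $\eta/s$ to the total variation error. The expected fraction of wrong signs is therefore at most $0.1+0.9\cdot\frac38=\frac7{16}$. Hence the average of $d_{\rm TV}(P_z,P_{z^j})$ over $z$ and $j$ is at least $1/8$. By Pinsker's inequality, the average KL divergence is at least $1/32$.

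Every message law in this family is at least $\overline W/2$. The chain rule and the bound of KL by chi-square divergence give
$$\sum_{j}\mathrm{KL}(P_z\|P_{z^j})\le\sum_i\sup_{W\in\mathcal W_i}\frac{8\eta^2}{s^2}\sum_{j,y}\frac{(W_{2j-1}(y)-W_{2j}(y))^2}{\overline W(y)}\le\frac{16\eta^2}s\sum_i\chi(\mathcal W_i).$$
Thus $\sum_i\chi(\mathcal W_i)\gtrsim s^2/\alpha^2$, with or without interaction.

**Finding the support.** Let $Z_1,\dots,Z_h$ be independent and uniform on $[k]$, and set
$$p_Z=(1-\eta)q+\frac\eta h\sum_{j=1}^he_{Z_j}. \tag{5}$$
For interactive protocols, take $q=e_1$. For SMP protocols, let $q$ be the empirical distribution of $h$ further independent uniform symbols. In both cases $p_Z\in\triangle_{k,s}$. We need three lemmas.

**Lemma 8.** $\sum_jI(Z_j;Y^n\mid U,q)\ge\frac h2\log K$.

The next lemma is the main step. It allows the hidden symbols to be dependent, as they will be after conditioning on earlier messages.

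**Lemma 9.** *Fix $q$ and $W$. Let $Z\in[k]^h$ have any law, let $\nu$ be the average of its marginals, and let $Y\sim W_{p_Z}$. For a universal constant $C_0$,*
$$I(Z;Y)\le\frac12\sum_jI(Z_j;Y)+C_0\,s\,H_\infty(W,\nu,q).$$

**Lemma 10.** *For every $W\in\mathcal W$ and every $\nu$, we have $H_\infty(W,\nu,e_1)\lesssim J_1(\mathcal W)$.*

We use the standard fact that $\sum_jI(Z_j;A)\le I(Z;A)$ for any $A$ when the $Z_j$ are independent.

Consider first an SMP protocol, and condition on $(U,q)$. Lemma 9 and this fact give $I(Z;Y_i)\le2C_0sH_\infty(W,\nu,q)$, where $W$ is the channel of user $i$ and $\nu$ is uniform on $[k]$. For this $\nu$ we have $\mu|W_V-W_\nu|\le K\alpha W_\nu$, so $H_\infty=H$. The channel does not depend on $q$, so averaging over $q$ turns $H$ into $J_h(W,\nu)$. The messages are independent given $(Z,U,q)$, and hence
$$\frac h2\log K\le I(Z;Y^n\mid U,q)\le\sum_iI(Z;Y_i\mid U,q)\le2C_0s\sum_iJ_h(\mathcal W_i).$$
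Lemma 6(a) gives $J_h\lesssim J_s$, which proves the SMP bound.

For an interactive protocol, apply Lemma 9 to the conditional law of $Z$ given $(U,Y_1,\dots,Y_{i-1})$, and then apply Lemma 10. Take expectations and sum over $i$. The chain rule, used for $Z$ and for each $Z_j$, yields
$$\sum_jI(Z_j;Y^n\mid U)\le I(Z;Y^n\mid U)\le\frac12\sum_jI(Z_j;Y^n\mid U)+O(s)\sum_iJ_1(\mathcal W_i).$$
Rearranging and using Lemma 8 gives $\sum_iJ_1(\mathcal W_i)\gtrsim\log K$. It remains to prove the lemmas.

*Proof of Lemma 8.* Let
$$S=\{x:\hat p(x)\ge(1-\eta)q(x)+4\alpha/h\},$$
and replace $S$ by the empty set if $|S|>s$.

Suppose $d_{\rm TV}(\hat p,p_Z)\le\alpha$. A listed symbol that is not among the $Z_j$ is overestimated by at least $4\alpha/h$. So the list has at most $5h/4\le s$ elements and is not replaced. An unlisted symbol that occurs $c\ge1$ times in $Z$ is underestimated by at least $4c\alpha/h$. So $Z_j\notin S$ for at most $h/4$ indices.

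It follows that $\sum_j\Pr(Z_j\in S)\ge0.675h$. An independent uniform symbol lies in $S$ with probability at most $1/K$. By data processing,
$$I(Z_j;Y^n\mid U,q)\ge\Pr(Z_j\in S)\log K-\log2 .$$
Sum over $j$ and use $K\ge100$. ∎

*Proof of Lemma 9.* Outputs with $W_\nu(y)=0$ contribute nothing. Fix any other $y$, and write
$$a_j=\frac\eta hW_{Z_j}(y),\quad\bar a_j=\mathbb Ea_j,\quad P=(1-\eta)W_q(y)+\sum_ja_j,\quad Q=\mathbb EP,\quad R_j=\frac{\mathbb E[P\mid Z_j]}Q .$$
Expand the first factor in $\mathbb E[P\log(P/Q)]$. Its constant part contributes at most zero, by Jensen's inequality. For the part $a_j$, apply Jensen's inequality conditionally on $Z_j$. Since $\mathbb ER_j=1$,
$$\mathbb E\Big[P\log\frac PQ\Big]\le\sum_j\mathbb E\big[a_j\log R_j-\bar a_j(R_j-1)\big]. \tag{6}$$

Drop the index, and put $u=|R-1|$ and $t=|a-\bar a|/Q$. We use $\log R\le R-1$. If $a\ge\bar a$, the bracket is at most $(a-\bar a)\log(1+u)$. If $a<\bar a$, it is at most $(\bar a-a)(1-R)_+$. In both cases it is at most $2Qt\log(1+u)$.

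Considering $u\ge8t$ and $u<8t$ separately gives
$$2t\log(1+u)\le\tfrac14u\log(1+u)+16\,t\log(1+t).$$
Also $\frac12u\log(1+u)\le\int_0^u\log(1+v)\,dv\le R\log R-R+1$. By (2), the bracket in (6) is therefore at most
$$\tfrac12Q(R\log R-R+1)+32\,\Psi_\infty(a-\bar a,Q).$$

Take expectations and sum over $j$ and $y$. The left side of (6) becomes $I(Z;Y)$, and the first term above becomes $\frac12\sum_jI(Z_j;Y)$. In the second term, use (4) to replace $\bar a_j$ by $\frac\eta hW_\nu(y)$. The sum over $j$ is then $h$ times an expectation over $V\sim\nu$. Finally, apply (3) with $\eta/h\le24\mu$ and $Q\ge\frac12(W_q(y)+\alpha W_\nu(y))$. ∎

*Proof of Lemma 10.* We first show that, for every $\nu$,
$$H(W,\nu,e_1)\le32J_1(\mathcal W). \tag{7}$$
Let $\nu'=(\nu+e_1)/2$, and consider $J_1(W,\nu')$. With probability $1/4$, $V_1$ comes from the component $e_1$ and $V$ from the component $\nu$. Moreover, $W_1+\alpha W_{\nu'}\le2(W_1+\alpha W_\nu)$. Now (3) and (4) give (7).

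Next we remove the truncation. Put $B=W_1+\alpha W_\nu$. For $v$ in the support of $\nu$, put $t(v,y)=\mu(W_v(y)-W_\nu(y))/B(y)$, which is at least $-1/s$. Where $t\le K^2$ we have $\Psi_\infty\le2\Psi$, so these pairs are covered by (7).

For $j\ge2$, let
$$E_j=\{(v,y):K^j<t(v,y)\le K^{j+1}\},\qquad M_j=\sum_{(v,y)\in E_j}\nu(v)\,\mu W_v(y).$$
By (2), the pairs in $E_j$ contribute at most $(j+2)M_j\log K$ to $H_\infty$. Since $B(y)\ge\alpha\nu(v)W_v(y)$, each such pair has $K^{j-1}\nu(v)<1/k$.

Define $\nu_j$ by giving mass $K^{j-1}\nu(v)$ to every $v$ for which this is less than $1/k$, and adding the remaining mass to symbol $1$. Then $B_j:=W_1+\alpha W_{\nu_j}\le K^{j-1}B$. On $E_j$ this gives $\mu W_v(y)\ge KB_j(y)$, and in particular $W_{\nu_j}(y)\le W_v(y)/2$. By (2) and (7),
$$\tfrac18K^{j-1}M_j\log K\le H(W,\nu_j,e_1)\le32J_1(\mathcal W).$$
The sets $E_j$ together thus contribute at most $256\,J_1(\mathcal W)\sum_{j\ge2}(j+2)K^{1-j}\lesssim J_1(\mathcal W)$. ∎

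## 3 Sparse estimation under privacy constraints

Let $F:(0,\infty)\to[0,\infty)$ be convex with $F(1)=0$. Let $D_F(P\|Q)=\sum_yQ(y)F(P(y)/Q(y))$, with the usual limiting conventions. For $\rho\ge0$, consider the closed family
$$\mathcal W=\{W:\ D_F(W_x\|W_{x'})\le\rho\ \text{ for all }x,x'\}.$$
A user may draw its own labels and append them to its message without leaving this family. So the SMP protocol of Section 2.1 needs only private coins here.

For $t>0$, define
$$g(t)=\frac{F(1+t)}{1+t}+F\Big(\frac1{1+t}\Big),\qquad\theta(t)=\max\{\theta\in[0,1]:\theta g(t)\le\rho\}.$$

**Proposition 11.** *For this family,*
$$\chi(\mathcal W)\asymp\sup_{t>0}\theta(t)\min\{t,1\}\min\{t,s\},\qquad J_s(\mathcal W)\asymp J_1(\mathcal W)\asymp\sup_{t>0}\theta(t)\min\{t,1\}\,\mu\,\phi(\mu t).$$

In particular, interaction gains at most a constant factor under any such notion of privacy. We first deduce the privacy rows of Corollary 4.

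**Pure LDP.** Take $F(u)=(u-e^\varepsilon)_+$ and $\rho=0$. Then $\theta$ is the indicator of $t\le e^\varepsilon-1$, so $\chi\asymp\min\{\sigma,s\}$ and $J_1\asymp\mu\phi(\mu\sigma)$. The truncation in $\phi$ adds $O(s/\alpha)$ users, which the first term absorbs.

**Approximate LDP.** Take the same $F$ and $\rho=\delta$. The range $t\le2(e^\varepsilon-1)$ contributes the same order as under pure LDP. Beyond it, $\min\{t,1\}/4\le g(t)\le1$. So $\theta(t)\min\{t,1\}\le4\delta$ there, and this order is attained as $t\to\infty$. Hence $\chi\asymp\varepsilon^2+\delta s$ and $J_1\asymp\varepsilon^2\mu^2+\delta\mu\log K$.

**Rényi LDP.** Here constants may depend on $\lambda$. Take $F(u)=u^\lambda-1-\lambda(u-1)$ and $\rho=e^{(\lambda-1)\varepsilon}-1\asymp\varepsilon$. Then $g(t)\asymp t^2$ for $t\le1$, and $g(t)\asymp t^{\lambda-1}$ for $t\ge1$. If $\lambda\ge2$, both suprema are attained up to constants at $t=1$. If $\lambda<2$, they are attained up to constants at $t=s$ and $t=1/\mu$, respectively. Hence $\chi\asymp\varepsilon s^{2-\kappa}$ and $J_1\asymp\varepsilon\mu^\kappa$.

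### 3.1 Upper bounds under privacy constraints

We exhibit channels attaining the values in Proposition 11. Fix $t$ with $\theta=\theta(t)>0$, and put $\pi=1/(2+t)$, so that $t\pi\asymp\min\{t,1\}$.

On input $x$, the channel sends a blank with probability $1-\theta$. Otherwise it sends $k$ independent bits, where bit $x$ has mean $1/2$ and the others have mean $\pi$. For $x\ne x'$, the divergence is $\frac12\theta(1-\pi)g(t)\le\rho$, so the channel is allowed.

Let $E_v$ be the event that bit $v$ is sent and equals one. For every input distribution $q$,
$$W_q(E_v)=\theta\pi\big(1+t\,q(v)/2\big).$$
Cauchy–Schwarz on the outputs in $E_v$, for each $v\le s$, gives
$$\chi(W)\gtrsim\frac{(\theta\pi t)^2}{\theta\pi(1+t/s)}\asymp\theta\min\{t,1\}\min\{t,s\}.$$

For $J_s$, take $\nu$ uniform on $[k]$. With probability at least $0.99$, $V$ differs from all of $V_1,\dots,V_s$. In that case the first argument of $\Psi$, summed over $E_V$, has order $\mu\theta\pi t$. The second sums to at most $\theta\pi(2+\alpha t/k)$. Their ratio is at least a constant times $\min\{\mu t,K\}$. Since $\Psi$ is convex and homogeneous, it is subadditive. So (2) gives $J_s(W,\nu)\gtrsim\theta\min\{t,1\}\mu\phi(\mu t)$.

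### 3.2 Lower bounds under privacy constraints

We now show that no channel does better. Let $w,w'$ be two rows of an allowed channel. Put $M(y)=\max\{w(y),w'(y)\}$, and define $t(y)\in[0,\infty]$ by $1+t(y)=M(y)/\min\{w(y),w'(y)\}$. Extend $g$ and $\theta$ to the endpoints by limits.

We have $\sum_yM(y)\le2$ and
$$\sum_yM(y)g(t(y))=D_F(w\|w')+D_F(w'\|w)\le2\rho .$$
It follows that $\sum_yM(y)/\theta(t(y))\le4$, including when $\rho=0$. Since $|w-w'|\le M\min\{t,1\}$, each of the functions $\zeta(t)=\min\{t,s\}$ and $\zeta(t)=\phi(\mu t)$ satisfies
$$\sum_y|w(y)-w'(y)|\,\zeta(t(y))\le4\sup_{t>0}\theta(t)\min\{t,1\}\zeta(t). \tag{8}$$

For $J_1$, take $w=W_V$ and $w'=W_{V_1}$. Use (4) to recenter at $w'$, and then use (2):
$$J_1(W,\nu)\le4\mu\,\mathbb E\sum_y|w-w'|\,\phi(\mu t).$$
For $\chi$, let $w,w'$ be independent uniform choices among the first $s$ rows. Using $w\le s\overline W$ and then Jensen's inequality in $w'$,
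$$\chi(W)\le2\,\mathbb E\sum_y\frac{(w-\overline W)^2}{\overline W+w/s}\le2\,\mathbb E\sum_y\frac{(w-w')^2}{w'+w/s}\le2\,\mathbb E\sum_y|w-w'|\min\{t,s\}.$$
Together with (8) and $J_s\le J_1$, these bounds prove Proposition 11. ∎

## 4 Sparse estimation under communication constraints

We treat noiseless messages with $L=2^\ell$ values, and one-bit messages that are flipped with probability $\beta\le1/4$. In the noisy family it suffices to consider deterministic encoders, since their coins can be made public. For $m\in\{1,s\}$, we will show
$$\text{noiseless:}\qquad\chi\asymp\min\{L,s\},\qquad J_m\asymp\mu\log(1+L/s), \tag{9}$$
$$\text{noisy:}\qquad\chi\asymp1,\qquad J_m\asymp\mu^2\Big(1+\frac1{\alpha+m\beta}\Big). \tag{10}$$
These give the remaining rows of Corollary 4.

They also complete Corollary 3. Lemma 6 gives $J_s\gtrsim\max\{J_1/s,\ \alpha J_1,\ \mu^2\chi\}$ for every family. By Theorem 1, the ratio of sample complexities is therefore $O(\min\{s,1/\alpha,\log K\})$. The noisy link with $\beta=1/(2s)$ attains this, because its ratio has order $\log K/(1+(\alpha+1/s)\log K)$.

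### 4.1 Upper bounds under communication constraints

**Noiseless messages.** A deterministic map from $[s]$ onto $\min\{L,s\}$ messages has $\chi(W)=\min\{L,s\}-1$.

For $J_m$, choose a deterministic channel and $\nu$ so that each of $L-1$ messages has probability $\pi=1/(2L+2s)$. Fix one of these messages. With probability at least $\pi/2$, $V$ maps to it and none of $V_1,\dots,V_m$ does. The arguments of $\Psi$ are then $\mu(1-\pi)$ and $\alpha\pi$, whose ratio is at least $1+L/s$. Since $L\le k$, (2) gives
$$J_m\gtrsim\frac L{L+s}\,\mu\log(2+L/s)\asymp\mu\log(1+L/s).$$

**Noisy bits.** An encoder that splits $[s]$ as evenly as possible has $\chi(W)\gtrsim1$. Hence $J_m\gtrsim\mu^2$ by Lemma 6(b).

Next choose an encoder and $\nu$ for which the encoded bit is one with probability $1/(2m)$. With probability at least $1/(4m)$, $V$ is encoded as one and all of $V_1,\dots,V_m$ as zero. At the output $1$, the arguments of $\Psi$ then have orders $\mu$ and $\beta+\alpha/m$, and $\beta+\alpha/m\ge\mu$. So (2) gives $J_m\gtrsim\mu^2/(\alpha+m\beta)$.

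### 4.2 Lower bounds under communication constraints

Any channel with $L$ outputs satisfies $\chi(W)+1\le\sum_y\max_{x\le s}W_x(y)\le\min\{L,s\}$. This handles $\chi$ for both families.

**Noiseless messages.** Use (4) with $c=0$, then (2) with $W_V(y)\le1$, and then Jensen's inequality:
$$J_m(W,\nu)\le4\mu\sum_yW_\nu(y)\log\Big(1+\frac1{sW_\nu(y)}\Big)\le4\mu\log(1+L/s).$$

**Noisy bits.** Fix an output bit $y$. Let $\pi$ be the probability that $V\sim\nu$ is encoded as $y$; we may assume $\pi>0$. Let $N\sim\mathrm{Bin}(m,\pi)$ count the $V_j$ encoded as $y$. Since $\Psi(d,B)\le d^2/B$, this output contributes at most a constant times
$$\mu^2\,\mathbb E\frac\pi{\beta+\alpha\pi+N/m}\le\mu^2\Big(\frac{\pi(1-\pi)^m}{\beta+\alpha\pi}+\mathbb E\frac{2m\pi}{N+1}\Big)\le\mu^2\Big(\min\Big\{\frac1{m\beta},\frac1\alpha\Big\}+2\Big).$$
This proves (9) and (10). ∎

## A Proof of Lemma 5 and Lemma 6

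*Proof of Lemma 5.* The function $\Psi$ is the perspective of the even convex function $t\mapsto\int_0^{|t|}\phi$, which vanishes at zero. This gives the first sentence.

On $[0,\infty)$, $\phi$ is concave and nondecreasing with $\phi(0)=0$. This gives (2). It also gives $\phi(at)\le a\phi(t)$, which together with homogeneity implies (3).

Convexity and (3) give $\Psi(d+d',B)\le2\Psi(d,B)+2\Psi(d',B)$. For (4), take $d=\xi-c$ and $d'=c-\mathbb E\xi$, and bound the second term by Jensen's inequality. The same arguments apply to $\Psi_\infty$. ∎

*Proof of Lemma 6.* (a) Convexity in $B$ gives $J_{m'}\le J_1$.

For the other inequality, fix $(W,\nu)$ and draw $V_1,\dots,V_m$ from $\nu$. Let $\hat\nu$ be the empirical distribution of the first $\lceil m/2\rceil$ of them. Set
$$a=\frac m{4m'},\qquad\nu'=a\nu+(1-a)\hat\nu .$$
We bound $\mathbb E J_{m'}(W,\nu')$ from below. Generate each of its $m'+1$ draws by first tossing a coin to select a component of $\nu'$. By Markov's inequality, with probability at least $a/2$, the draw $V$ comes from $\nu$ and at most $\lfloor m/2\rfloor$ of the other $m'$ draws do.

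Condition on such coin tosses. Identify the other draws from $\nu$ with some of the $V_j$ having $j>\lceil m/2\rceil$, and average over the draws from $\hat\nu$ by Jensen's inequality. The second argument of $\Psi$ is then at most
$$\frac1m\sum_{j>\lceil m/2\rceil}W_{V_j}+W_{\hat\nu}+\alpha W_{\nu'}\le4\Big(\frac1m\sum_{j=1}^mW_{V_j}+\alpha W_\nu\Big).$$
The first argument is $\mu(W_V-W_{\nu'})$, and $W_{\nu'}$ is fixed given the $V_j$. By (3) and (4),
$$\mathbb E J_{m'}(W,\nu')\ge\frac a{32}J_m(W,\nu),$$
which proves (a).

(b) Write $d=\mu(W_V-W_\nu)$. By Jensen's inequality in $B$, monotonicity and (3),
$$J_m(W,\nu)\ge\mathbb E\sum_y\Psi(d,2W_\nu)\ge\frac\alpha2\,\mathbb E\sum_y\Psi(d,\alpha W_\nu)\ge\frac\alpha2J_1(W,\nu).$$
If $\nu$ is uniform on $[s]$, then $|d|\le\alpha W_\nu$. By (2), the second expression in this chain then has order $\mu^2\chi(W)$.

(c) The first bound follows from $W_x\le s\overline W$ for $x\le s$. The second follows from (2), which gives $J_m\le2\mu\log(1+K)\le2\alpha\log K$. ∎

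## B Proof of Lemma 7

Condition on the earlier stages, so that $T$ is fixed and the users of this stage are independent. Fix $x\notin T$ and one user, and write $t=t_x$ and $u=p(x)/\tau$.

Condition on $f(x)$ and on the multiset of labels of $T^+$. By symmetry, a sample in $T$ produces a message with law $b$. A sample outside $T\cup\{x\}$ has an independent label, and so produces a message with law $W_\nu$. The conditional law of $Y$ is therefore
$$B_0+uBt,\qquad\text{where }B_0:=p(T)\,b+p(T^c)W_\nu\le B. \tag{11}$$
Given the multiset alone, $\mathbb E\,t(y)=0$ for each $y$. Also $t\ge-\tau/r\ge-1/2$.

**Symbols outside the support.** If $p(x)=0$, then (11) gives
$$\mathbb E\,e^{\phi(t(Y))}\le\mathbb E\sum_yB_0(1+t)=1 .$$
By independence across users and Markov's inequality, $x$ is added with probability at most $K^{-1/\gamma}\le\gamma/K$. Summing over at most $k$ symbols proves the first claim.

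**Symbols with $p(x)\ge2\tau$.** Let $G=\mathbb E\sum_yB\,t\,\phi(t)$. We have
$$\tau=\frac{4r}\alpha\cdot\frac\mu{32},\qquad B\le\frac{4r}\alpha(b+\alpha W_\nu),\qquad t\phi(t)\ge|t|\phi(|t|).$$
Moreover, $b$ is the average of $m$ independent rows drawn according to $\nu$. So (2), (3) and homogeneity give
$$G\ge\frac r{256\,\alpha}J_m(W,\nu).$$
The sum $\Gamma$ of the values $G$ over the group is therefore at least $64\gamma^{-1}\log K$.

For all $t\ge-1/2$,
$$0\le t-\phi(t)\le t\phi(t),\qquad\phi(t)^2\le2t\phi(t),\qquad|\phi(t)|\le\log(1+K).$$
Since $u\ge2$, these inequalities and (11) give
$$\mathbb E\,\phi(t(Y))=uG-\mathbb E\sum_yB_0\,(t-\phi(t))\ge(u-1)G\ge uG/2,$$
$$\mathbb E\,\phi(t(Y))^2\le2G+uG\log(1+K)\le2uG\log K .$$
Thus the total score of $x$ has mean at least $u\Gamma/2$ and variance at most $2u\Gamma\log K$. The threshold $\gamma^{-1}\log K$ is at most $u\Gamma/4$. By Chebyshev's inequality, $x$ is missed with probability at most $32\log K/(u\Gamma)\le\gamma/4$.

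The missed symbols with $p(x)\ge2\tau$ therefore have expected total mass at most $\gamma r/4$. With probability at least $1-\gamma$, their mass is at most $r/4$. The symbols with $p(x)<2\tau$ have total mass at most $2\tau s=r/4$. On this event, the stage ends with $p(T^c)\le r/2$. ∎
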